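# The Optimal Certified Radius for 1-Nearest Neighbor Retrieval with Smoothed Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

RetrievalGuard (Wu et al., 2022) certifies image retrieval by averaging the embeddings of Gaussian-perturbed queries and converting one margin into a radius. We determine the largest radius that the distribution of these embeddings can certify. It is the first time at which an explicit growing convex body meets the set of wrongly retrieved embeddings, and it is computed by convex programming. It is never smaller than the RetrievalGuard radius or its later mean-based refinements. For a simple $k$-dimensional encoder it is asymptotically the true radius, while every mean-based certificate loses a factor of order $\sqrt k$. We also give a Monte-Carlo certifier whose error in the embedding space is $O(n^{-1/2})$, independently of the dimensions and of the gallery size. On every instance, no valid certifier using the same data approaches the optimal radius at a faster rate.

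## 1. Introduction

A retrieval system embeds a query and returns the closest item in a gallery. Small changes to the query can change the answer, so one wants a radius within which the returned label provably stays correct. Wu et al. (2022, Theorem 3.5) obtained such a radius by smoothing. Given an encoder $h$ of norm at most $F$, they retrieve with $g(x)=\mathbb E\,h(x+Z)$, where $Z\sim\mathcal N(0,\sigma^2I)$, and certify

$$r_{\rm RG}=2\sigma\,\Phi^{-1}\Big(\frac12+\frac{\gamma}{8F}\Big).\tag{1}$$

Here $\Phi$ is the standard normal distribution function. The margin $\gamma$ is the distance from $g(x)$ to the nearest negative minus its distance to the nearest positive. Since $\gamma\le 2F$, this radius is always below $1.35\sigma$. It ignores the spread of the noisy embeddings, although the algorithm has already computed them, and it uses only one positive.

**Challenges.** With several positives, the set of correctly retrieved embeddings is not convex. A query may lose its nearest positive and still be retrieved correctly, so an exact certificate must control the whole vector $g(x+\delta)$. Estimation is a second difficulty. The certificate involves all directions of the embedding space, and it weights rare embeddings by an unbounded likelihood ratio.

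**Our setting.** An *instance* consists of a Borel encoder $h:\mathbb R^d\to\mathbb R^k$ with $d\ge3$ and $\|h\|\le F$, a labelled query $x$, and a finite labelled gallery. All norms are Euclidean. The nonempty sets $R^+$ and $R^-$ contain the smoothed embeddings of the gallery images with and without the label of $x$. We write $\mu$ for the law of $h(x+Z)$, and ask for the best certificate based on $(\mu,R^+,R^-)$. The retrieval model is exactly that of Wu et al.

**Summary of contributions.**

- Theoretically, we find the optimal radius $r^*$ on every instance (Theorem 3.6). We also find the best formula in terms of the margin alone, which strictly improves (1) when $\gamma>4F/3$ (Corollary 3.7).
- Algorithmically, we certify $r^*-O(\sqrt{\ln(1/\alpha)/n})$ from $n$ noisy embeddings at confidence $1-\alpha$, and prove a matching lower bound on every instance (Theorem 3.10).
- Quantitatively, we show that the gain over mean-based certificates can be of order $\sqrt k$, and that the gain over pairwise certificates is unbounded (Proposition 4.1).

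## 2. Related Works

**Smoothed embeddings.** Gaussian smoothing of classifiers was analyzed sharply by Cohen et al. (2019) and Salman et al. (2019). For embeddings, Pautov et al. (2022) combine a Lipschitz bound with the distance to the bisector of two prototypes. Korzh et al. (2025) improve this by applying the Gaussian quantile bound to the projection normal to the bisector. Xia et al. (2026) certify top-1 retrieval through the mean cosine similarity to the clean embedding. All three use $\mu$ only through its mean.

**Certificates using more than the mean.** The closest work is Kumar et al. (2020), who give tight bounds on a smoothed *scalar* score from its distribution function. Formula (2) below is the continuous form of their bound, applied to a projection. Mohapatra et al. (2020) and Zhang and Frank (2026) also use gradients with respect to the input. Gradients are not determined by $\mu$, so such certificates lie outside our optimality claims.

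**Trimmed regions and chaining.** Our convex body is a weighted-mean trimmed region (Dyckerhoff and Mosler, 2011) for the distortion of Wang (2000). Inouzhe Valdes (2026) gives dimension-free estimates for regions with a fixed trimming level. We need a bound that can be integrated over all levels. This leads to sparsely activated ReLU functions, for which Li et al. (2026) prove bounds with logarithmic factors in the sample size. We avoid such factors using chained mutual information (Asadi et al., 2018) along noisy channels (Zhou et al., 2023), together with the supersample device of Steinke and Zakynthinou (2020).

**Novelties and difference from earlier certificates.** Earlier tightness results concern one score at a time. We prove tightness for the retrieval decision, by realizing any point of the body with an encoder that reproduces both $\mu$ and the gallery embeddings. We then show that this optimum is attainable at the best possible Monte-Carlo rate.

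## 3. The Optimal Certificate

Throughout, $B$ is the closed unit ball, $G$ is a standard normal variable, and $C$ denotes absolute constants. The longer proofs are in the Appendix.

**Intuition.** Moving the query reweights the noisy embeddings by a likelihood ratio. We know the law of the weights and the law of the embeddings, but not how they are paired. The possible pairings produce a convex set of candidates for $g(x+\delta)$, and we check whether any candidate is retrieved wrongly.

### 3.1. Robustness guarantee with 1-NN retrieval

**Definition 3.1 (Failure set).** For $q\in R^-$ let
$$\mathcal E_q=\{y:\|y-q\|\le\|y-p\|\text{ for all }p\in R^+\},\qquad \mathcal E=\bigcup_{q\in R^-}\mathcal E_q .$$
The true radius is $r(x;g)=\inf\{\|\delta\|:g(x+\delta)\in\mathcal E\}$.

As in Wu et al., ties count as failures. For a probability vector $\lambda$ on $R^+$, put
$$u_{q,\lambda}=q-\sum_p\lambda_p\,p,\qquad c_{q,\lambda}=\tfrac12\Big(\|q\|^2-\sum_p\lambda_p\|p\|^2\Big).$$

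**Lemma 3.2.** *Let $K$ be a nonempty compact convex set with support function $W(u)=\max_{y\in K}\langle u,y\rangle$. Then $K\cap\mathcal E_q=\emptyset$ if and only if $W(u_{q,\lambda})<c_{q,\lambda}$ for some $\lambda$.*

*Proof.* Expanding squares shows that $y\in\mathcal E_q$ exactly when $\min_\lambda(\langle u_{q,\lambda},y\rangle-c_{q,\lambda})\ge0$. The expression is affine in each of $y$ and $\lambda$. By the minimax theorem,
$$\max_{y\in K}\min_\lambda\big(\langle u_{q,\lambda},y\rangle-c_{q,\lambda}\big)=\min_\lambda\big(W(u_{q,\lambda})-c_{q,\lambda}\big).\qquad\square$$

### 3.2. Building the reachable set

For $t\ge0$ let
$$L_t=e^{tG-t^2/2},\qquad \Psi_t(\beta)=\Phi(\Phi^{-1}(\beta)+t)\quad(0\le\beta\le1).$$
The variable $U=\Phi(-G)$ is uniform, and $L_t=\Psi_t'(U)$. In particular, $\Psi_t$ is concave.

**Definition 3.3 (Reachable set).** For a probability measure $\mu$ on $FB$,
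$$K_t(\mu)=\{\mathbb E[L_tY]:(G,Y)\text{ is a coupling of }\mathcal N(0,1)\text{ and }\mu\}.$$

Let $\mathcal A$ be the affine hull of the support of $\mu$. It contains $K_t(\mu)$ because $\mathbb EL_t=1$. Let $S_u(s)=\mathbb P(\langle u,Y\rangle>s)$, and let $Q_u$ be the quantile function of $\langle u,Y\rangle$.

**Lemma 3.4.**

*(a) If $h(x+Z)\sim\mu$, then $g(x+\delta)\in K_{\|\delta\|/\sigma}(\mu)$ for every $\delta$.*

*(b) $K_t(\mu)$ is compact and convex. For unit $u$, its support function is*
$$W_t(u;\mu)=-F+\int_{-F}^F\Psi_t(S_u(s))\,ds=\int_0^1Q_u(1-\beta)\,\Psi_t'(\beta)\,d\beta.\tag{2}$$
*Hence $K_t(\mu)$ grows continuously with $t$, starting from the mean of $\mu$.*

*(c) For each finite $T$ there is $c>0$ such that $W_{t'}(u;\mu)-W_t(u;\mu)\ge c(t'-t)$ for all $0\le t\le t'\le T$ and all unit $u$ parallel to $\mathcal A$.*

*Proof.* (a) For $\delta\ne0$, take $t=\|\delta\|/\sigma$ and $G=\langle Z,\delta\rangle/(\sigma\|\delta\|)$. Then $L_t$ is the likelihood ratio of $Z+\delta$ with respect to $Z$. The case $\delta=0$ is immediate.

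(b) The couplings form a convex, weakly compact set. On it, $\mathbb E[L_tY]$ is affine, and it is continuous because $\|L_tY\|\le FL_t$ gives uniform integrability. So $K_t(\mu)$ is compact and convex. Next,
$$\mathbb E[L_t\langle u,Y\rangle]=-F+\int_{-F}^F\mathbb E\big[L_t\mathbf 1\{\langle u,Y\rangle>s\}\big]\,ds.$$
By the Neyman–Pearson lemma, the integrand is at most $\Psi_t(S_u(s))$. Equality holds for all $s$ if we set $\langle u,Y\rangle=Q_u(1-U)$ and draw $Y$ from $\mu$ conditioned on this value. This coupling gives both expressions in (2). Monotonicity and continuity follow from $0\le\partial_t\Psi_t\le1$.

(c) We have $\partial_tW_t(u;\mu)=\int_{-F}^F\Phi'(\Phi^{-1}(S_u(s))+t)\,ds$. If $u_j\to u$, then $S_{u_j}(s)\to S_u(s)$ for all but countably many $s$, so this derivative is continuous in $(u,t)$. It is positive for unit $u$ parallel to $\mathcal A$, because $\langle u,Y\rangle$ is then nonconstant. Take its minimum over the compact parameter set. $\square$

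The next lemma is a converse to (a). It has to account for the fact that changing the encoder also changes the gallery embeddings.

**Lemma 3.5 (Realization).** *Let $\mu$ be a probability measure on $FB$, and let $b_1,\dots,b_N$ lie in the relative interior of the convex hull of its support. Let $y\in K_{t_0}(\mu)$ and $t>t_0$. There are an encoder $h'$ with values in the support of $\mu$, with smoothing $g'$, and images $x'_1,\dots,x'_N$ such that*
$$h'(x+Z)\sim\mu,\qquad g'(x'_j)=b_j\ \ (1\le j\le N),\qquad g'(x+\sigma te_1)=y.$$

The proof is in Appendix A. The gallery embeddings of every instance satisfy the hypothesis. Indeed, for any image $z$, the law of $h(z+Z)$ is equivalent to $\mu$ and so has the same support. Its mean lies in the relative interior, since otherwise a proper supporting hyperplane would carry all its mass.

### 3.3. Calculating the certified radius

Define
$$t^*=\min\{t\ge0:K_t(\mu)\cap\mathcal E\ne\emptyset\},\qquad r^*=\sigma t^*.$$
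The set is nonempty, because each $q\in R^-$ lies in $\mathcal E$ and, by Lemma 3.4(a), in some $K_t(\mu)$. By Lemma 3.4(b) and the closedness of $\mathcal E$, the minimum exists and is positive exactly when $\gamma>0$.

**Theorem 3.6 (Optimal radius).** *Every instance satisfies $r(x;g)\ge r^*$. Moreover, $r^*$ is the infimum of the true radius over all instances with the same $(\mu,R^+,R^-)$. With the convention $\sup\emptyset=0$,*
$$r^*=\sigma\min_{q\in R^-}\ \sup\Big\{t\ge0:\ \min_\lambda\big[W_t(u_{q,\lambda};\mu)-c_{q,\lambda}\big]<0\Big\}.\tag{3}$$

*Proof.* If $\|\delta\|<r^*$, then Lemma 3.4(a) puts $g(x+\delta)$ in a set disjoint from $\mathcal E$.

Conversely, choose $y\in K_{t^*}(\mu)\cap\mathcal E$ and $t>t^*$. Apply Lemma 3.5 to the gallery embeddings and keep their labels. The new instance has the same $(\mu,R^+,R^-)$ and true radius at most $\sigma t$. Let $t\downarrow t^*$.

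Formula (3) follows from Lemma 3.2 and the monotonicity of $K_t(\mu)$. $\square$

Thus $r^*$ dominates, on every instance, every valid certificate computed from $(\mu,R^+,R^-)$. This remains true within the class of unit-norm encoders, since $h'$ takes values in the support of $\mu$. Knowing the clean embedding does not help either, since we may set $h'(x)=h(x)$ without changing $g'$.

**Corollary 3.7 (Optimal margin formula).** *If $\gamma>0$, then $r^*\ge\sigma\varrho(\gamma)\ge r_{\rm RG}$, where*
$$\varrho(\gamma)=\begin{cases}2\Phi^{-1}\big(\frac12+\frac\gamma{8F}\big),&\gamma\le 4F/3,\\[3pt] \Phi^{-1}\big(\frac\gamma{2F}\big)-\Phi^{-1}\big(\frac\gamma{4F}\big),&\gamma>4F/3.\end{cases}$$
*The second inequality is strict for $\gamma>4F/3$, and $\varrho(\gamma)\to\infty$ as $\gamma\uparrow2F$. No larger function of the margin is a valid certificate.*

*Proof.* Let $m=g(x)$, let $p$ be its nearest positive, and let $q\in R^-$. Put $u=(q-p)/\|q-p\|$, $a=\langle u,m\rangle$ and $b=\langle u,p+q\rangle/2$. Then $\mathcal E_q\subset\{y:\langle u,y\rangle\ge b\}$. Jensen's inequality in (2) gives $W_t(u;\mu)\le-F+2F\Psi_t(\frac{F+a}{2F})$. So $K_t(\mu)$ misses $\mathcal E_q$ whenever
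$$t<\Phi^{-1}\Big(\frac{F+b}{2F}\Big)-\Phi^{-1}\Big(\frac{F+a}{2F}\Big).\tag{4}$$
This step is the projection argument of Korzh et al. (2025). By the triangle inequality,
$$b-a=\frac{\|m-q\|^2-\|m-p\|^2}{2\|q-p\|}\ge\frac\gamma2,\qquad b\le F-\frac{\|q-p\|}2\le F-\frac\gamma2 .$$
Let $s=\gamma/(4F)$. The right side of (4) is therefore at least the minimum of $\Phi^{-1}(v)-\Phi^{-1}(v-s)$ over $s<v\le1-s$. This function decreases strictly up to $v=(1+s)/2$ and increases afterwards. Its minimum over $(s,1)$ is $r_{\rm RG}/\sigma$, and its minimum over $(s,1-s]$ is $\varrho(\gamma)$.

For sharpness, take $h(z)=F\operatorname{sign}(z_1)$ with one positive and one negative, placed so that $g(x)=p=q-\gamma$. The right side of (4) is then the true radius divided by $\sigma$. Take $q=3\gamma/4$ if $\gamma<4F/3$, and let $q\uparrow F$ otherwise. $\square$

In practice we see only independent samples $Y_i=h(x+Z_i)$, $i\le n$. Let $\hat\mu$ be their empirical measure. By (2),
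$$W_t(u;\hat\mu)=\sum_{i=1}^nw_i\,\langle u,Y\rangle_{(i)},\qquad w_i=\Psi_t\Big(\frac in\Big)-\Psi_t\Big(\frac{i-1}n\Big),\tag{5}$$
where the projections are sorted in decreasing order. Fix $\alpha\in(0,1/2)$ and set
$$\eta_n=\sqrt{\frac{\ln(2e/\alpha)}n},\qquad \epsilon(t)=\sqrt{12}\,F\big(1+\sqrt{2\pi}\,te^{t^2/2}\big)\eta_n .$$

**Lemma 3.8.** *For each fixed $t$ and $y\in K_t(\mu)$, with probability at least $1-\alpha$ we have $y\in K_t(\hat\mu)+\epsilon(t)B$.*

**Lemma 3.9.** *For each fixed $t$, with probability at least $1-\alpha$,*
$$K_t(\hat\mu)\subset K_t(\mu)+CF(1+t)^4e^{t^2/2}\eta_n\,B.$$

The proofs are in Appendices B and C.

> **Algorithm 1: Certified radius from noisy embeddings**
>
> **Input:** $h$, $x$, $R^+$, $R^-$, $\sigma$, $n$, $\alpha$.
>
> 1. Draw $Y_i=h(x+Z_i)$ for $i=1,\dots,n$.
> 2. Say that $t$ *passes* if every $q\in R^-$ satisfies
> $$\min_\lambda\big[W_t(u_{q,\lambda};\hat\mu)+\epsilon(t)\|u_{q,\lambda}\|-c_{q,\lambda}\big]<0 .$$
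> 3. Return $\hat r=\sigma\sup\{t\ge0:t\text{ passes}\}$.

By Lemma 3.2, $t$ passes exactly when $K_t(\hat\mu)+\epsilon(t)B$ misses $\mathcal E$. These sets increase with $t$, so Step 3 can be done by bisection. Each problem in Step 2 is convex, has $|R^+|$ variables, and is evaluated by sorting $n$ numbers. A suboptimal $\lambda$ can only lower the output.

A *valid certifier* is a possibly randomized function $\tilde r$ of $(Y_1,\dots,Y_n,R^+,R^-)$ such that $\mathbb P(\tilde r>r(x;g))\le\alpha$ on every instance.

**Theorem 3.10 (Monte-Carlo calculation of the optimal radius).**

*(a) $\mathbb P(\hat r\le r^*)\ge1-\alpha$. In particular, Algorithm 1 is valid.*

*(b) There is an absolute constant $C_0$ such that $\mathbb P(\hat r\ge\sigma t)\ge1-\alpha$ whenever*
$$\operatorname{dist}(K_t(\mu),\mathcal E)>C_0F(1+t)^4e^{t^2/2}\eta_n .$$

*(c) Every instance has a finite constant $A$, independent of $n$ and $\alpha$, such that $\mathbb P(\hat r\ge r^*-A\sigma\eta_n)\ge1-\alpha$.*

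*(d) For every valid certifier, every instance and every $0\le s\le t^*$,*
$$\mathbb P(\tilde r>r^*-\sigma s)\le\Phi\big(\Phi^{-1}(\alpha)+s\sqrt n\big).$$
*In particular, $\tilde r\le r^*-\sigma\Phi^{-1}(1-\alpha)/\sqrt n$ with probability at least $1/2$, whenever this bound is nonnegative.*

*Proof.* (a) Fix one point $y\in K_{t^*}(\mu)\cap\mathcal E$. On the event of Lemma 3.8 for this point, $t^*$ does not pass, and neither does any larger $t$.

(b) Take $C_0$ large enough to absorb both $\epsilon(t)$ and the error in Lemma 3.9. On the event of that lemma, $t$ passes.

(c) We may assume $t^*>0$. Take $c$ from Lemma 3.4(c) with $T=t^*$. For $t<t'<t^*$, every point of $\mathcal A$ within distance $c(t'-t)$ of $K_t(\mu)$ lies in $K_{t'}(\mu)$, and hence outside $\mathcal E$. All gallery embeddings lie in $\mathcal A$, so orthogonal projection onto $\mathcal A$ maps $\mathcal E$ into itself. It also does not increase the distance to $K_t(\mu)$. Therefore
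$$\operatorname{dist}(K_t(\mu),\mathcal E)\ge c(t^*-t).$$
Put $A=2C_0F(1+t^*)^4e^{(t^*)^2/2}/c$ and apply (b) at $t=t^*-A\eta_n$. If this number is negative, the claim is trivial.

(d) Fix $t>t^*$ and take the encoder $h'$ and gallery from the proof of Theorem 3.6. At the query $x+\sigma se_1$, with the same label, the true radius is at most $\sigma(t-s)$. So at this query the event $\{\tilde r>\sigma(t-s)\}$ has probability at most $\alpha$.

Moving the query back to $x$ shifts the joint Gaussian law of the $n$ inputs by a vector of length $\sigma s\sqrt n$. By the Neyman–Pearson lemma, the event then has probability at most $\Psi_{s\sqrt n}(\alpha)$. At $x$, the certifier's data have the same law under $h'$ as under $h$. Let $t\downarrow t^*$. $\square$

**Remark 3.11 (Estimated galleries).** Suppose each gallery embedding is replaced by an estimate in $FB$ with error at most $\zeta$. Squared distances from points of $FB$ then change by at most $4F\zeta$. So (a) remains true if each $c_{q,\lambda}$ in Step 2 is lowered by $4F\zeta$. If the gallery is instead an arbitrary list of stored vectors, Theorem 3.6 still holds, by Lemma 3.5 with $N=0$. In that case $r^*$ may be infinite.

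**New techniques compared to RetrievalGuard.** The Lipschitz ball is replaced by the exact reachable set, and the nearest positive by a mixture of positives. Validity requires covering only one failure point, so no union bound over directions or negatives is needed. The embedding-space error in (b) is free of $k$, $d$ and the gallery size. Its conversion to a radius error in (c) depends on the instance.

## 4. A Worked Comparison

We compare the certificates on the normalization map. Let $d=k$, $\sigma=F=1$ and $h(z)=z/\|z\|$, with $h(0)=e_1$. Fix $a>0$ and $\theta\in(0,\pi/2)$. The query is $x=ae_1$, the negative image is $-e_1$, and the two positive images are $-\cos\theta\,e_1\pm\sin\theta\,e_2$.

**Proposition 4.1.** *As $k\to\infty$:*

*(a) The true radius is $a$, and $r^*\to a$.*

*(b) Every valid certificate that depends on $\mu$ only through its mean is at most $(\sqrt{2\pi}+o(1))\,a/\sqrt k$.*

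*(c) Every certificate proving that one fixed positive stays closer than the negative is at most $a\sin(\theta/2)$, whatever information it uses.*

*Proof.* By symmetry, $g(z)$ is a positive multiple of $z$, and the three gallery embeddings have equal norm. Hence $\mathcal E=\{y:|y_2|\le-y_1\tan(\theta/2)\}$, and $g(z)\in\mathcal E$ exactly when $z\in\mathcal E$. The point $x$ is at distance $a$ from this cone and at distance $a\sin(\theta/2)$ from each bisecting hyperplane. This gives the true radius and (c).

Let $Y=h(x+Z)$, and let subscripts denote coordinates. The ratio $\sqrt k/\|x+Z\|$ tends to $1$ in probability. Its eighth moment is bounded for large $k$, because $\|x+Z\|^2$ dominates a $\chi^2_{k-1}$ variable. So $\sqrt k\,Y_1-(a+Z_1)\to0$ in $L^2$.

Any coupling of $G$ with $Y$ extends to a coupling with $Z$, and rearrangement gives $\mathbb E[L_tZ_1]\ge-\mathbb E[L_tG]=-t$. By Cauchy–Schwarz,
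$$\sqrt k\,\mathbb E[L_tY_1]\ge a-t-o(1)$$
uniformly over couplings. For fixed $t<a$ this is eventually positive, whereas $\mathcal E\subset\{y_1\le0\}$. This proves (a).

The same limit gives $\|g(x)\|=(a+o(1))/\sqrt k$. Put $b=\Phi^{-1}(\frac12+\|g(x)\|)$. According to an independent fair coin, let $Y'$ be either $\operatorname{sign}(b-G)e_1$ or an independent uniform unit vector. Then $\mathbb EY'=g(x)$ and $\mathbb E[L_bY']=0\in\mathcal E$. The support of $Y'$ is the whole sphere, and the gallery embeddings have norm below $1$. For every $t>b$, Lemma 3.5 therefore gives an instance with the same mean and gallery embeddings whose true radius is at most $t$. This proves (b). $\square$

Part (b) covers (1) and its mean-based refinements. Part (c) covers any scalar certificate applied to one positive–negative pair at a time, including those based on distribution functions or gradients.

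## 5. Conclusion

We determined the largest retrieval radius that can be certified from the law of the noisy query embeddings and the gallery embeddings. We also gave a certifier that approaches it at the optimal rate in $n$ on every instance. Our results are theoretical. We have not evaluated Algorithm 1 on trained networks or optimized its constants, so at a fixed $n$ it need not beat every earlier estimator on every query.

## Appendix A. Proof of Lemma 3.5

By translation and scaling, assume $x=0$ and $\sigma=1$.

**Laws for the gallery.** Consider probability measures whose density with respect to $\mu$ is bounded and bounded away from zero. Their means form a convex set. Its closure contains the support of $\mu$: condition $\mu$ on a small ball and mix in a small multiple of $\mu$. The closure is therefore the convex hull of the support. A convex set contains the relative interior of its closure, so each $b_j$ is the mean of such a measure $\mu_j$. Put $\mu_0=\mu$.

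**Correcting the overlaps.** For large $D$, partition $\mathbb R$ into intervals $I_0,\dots,I_N$ according to the nearest point of $\{0,D,\dots,ND\}$. The stochastic matrix $\Pi_{ij}=\mathbb P(iD+G\in I_j)$ tends to the identity as $D\to\infty$. Define
$$\nu_j=\sum_i(\Pi^{-1})_{ji}\,\mu_i .$$
Each $\nu_j$ has total mass one, and its density converges uniformly to that of $\mu_j$. For large $D$, the $\nu_j$ are thus probability measures, and $\sum_j\Pi_{ij}\nu_j=\mu_i$.

Let $\bar\nu_j$ be the mean of $\nu_j$, and put
$$y'=\Pi_{00}^{-1}\Big(y-\sum_{j\ge1}\Pi_{0j}\bar\nu_j\Big).$$
Then $y'\in\mathcal A$ and $y'\to y$. Since $\nu_0\to\mu$ in total variation and $\Psi_t$ is uniformly continuous, (2) gives $W_t(u;\nu_0)\to W_t(u;\mu)$ uniformly over unit $u$. By Lemma 3.4(c), for large $D$ and all unit $u$ parallel to $\mathcal A$,
$$\langle u,y'\rangle\le W_t(u;\mu)-c(t-t_0)+o(1)\le W_t(u;\nu_0).$$
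Hence $y'\in K_t(\nu_0)$.

**The encoder.** Let $G'$ be a standard normal variable independent of $G$. Any coupling with first coordinate $G$ can be represented as $(G,\chi(G,G'))$ with $\chi$ Borel. So there is $\chi_0$ with $\chi_0(G,G')\sim\nu_0$ and
$$\mathbb E\chi_0(G+t,G')=\mathbb E[L_t\chi_0(G,G')]=y'.$$
For $j\ge1$, choose $\chi_j$ depending only on its second argument, with $\chi_j(G,G')\sim\nu_j$. After a change on null sets, all $\chi_j$ take values in the support of $\mu$. Set
$$h'(z)=\chi_j(z_1,z_2)\ \text{ if }z_3\in I_j,\qquad x'_i=iDe_3\quad(0\le i\le N).$$
Then $h'(x'_i+Z)$ has law $\sum_j\Pi_{ij}\nu_j=\mu_i$, which gives the first two claims. Finally, $g'(te_1)=\Pi_{00}y'+\sum_{j\ge1}\Pi_{0j}\bar\nu_j=y$. $\square$

## Appendix B. Proof of Lemma 3.8

We use Bernstein's inequality in Hilbert space, a consequence of Pinelis (1994, Theorem 3.4). If $X_i$ are i.i.d. and centered, with $\|X_i\|\le b$ and $\mathbb E\|X_i\|^2\le v$, then their average satisfies
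$$\mathbb P(\|\bar X\|\ge z)\le2\exp\Big(-\frac{nz^2}{2v+2bz/3}\Big).$$

Assume $F=1$, and fix a coupling with $y=\mathbb E[L_tY]$. The claim concerns only the $Y_i$, so we may take $(U_i,Y_i)$ to be i.i.d. copies of $(U,Y)$. List the embeddings as $Y_{[1]},\dots,Y_{[n]}$ in increasing order of $U_i$. Define
$$m(\beta)=\mathbb E[Y\mathbf 1\{U<\beta\}],\qquad \hat m(\beta)=\int_0^\beta Y_{[\lceil nv\rceil]}\,dv,\qquad \hat y=\int_0^1\Psi_t'(v)\,Y_{[\lceil nv\rceil]}\,dv .$$
Then $\hat y\in K_t(\hat\mu)$. With $\beta_t(s)=\mathbb P(L_t>s)$, the layer-cake formula gives
$$\|y-\hat y\|\le\int_0^\infty D_{\beta_t(s)}\,ds,\qquad D_\beta=\|\hat m(\beta)-m(\beta)\|.\tag{6}$$

Fix $\beta$ and let $X_i=\mathbf 1\{U_i<\beta\}(Y_i,1)-(m(\beta),\beta)$. These vectors are centered, with $\|X_i\|\le2$ and $\mathbb E\|X_i\|^2\le2\beta$. Let $\hat\beta$ be the fraction of indices with $U_i<\beta$. Since $\hat m$ is 1-Lipschitz,
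$$D_\beta\le\|\hat m(\hat\beta)-m(\beta)\|+|\hat\beta-\beta|\le\sqrt2\,\|\bar X\|.$$
For $z\le2\beta$, Bernstein's inequality gives $\mathbb P(D_\beta\ge z)\le2e^{-nz^2/(12\beta)}$. The same bound holds for larger $z$, because $D_\beta\le2\beta$ always.

Thus $\xi_\beta=D_\beta\sqrt{n/(12\beta)}$ satisfies $\mathbb E(\xi_\beta^2-a)_+\le2e^{-a}$ for $a\ge0$. Let $J=\int_0^\infty\sqrt{\beta_t(s)}\,ds$, and let $\bar\xi$ be the average of $\xi_{\beta_t(s)}$ under the density $\sqrt{\beta_t(s)}/J$. By Jensen's inequality, $\bar\xi$ satisfies the same bound. Markov's inequality with $a=\ln(2/\alpha)$ gives $\mathbb P(\bar\xi^2>a+1)\le\alpha$. By (6), with probability at least $1-\alpha$,
$$\|y-\hat y\|\le\sqrt{12}\,J\eta_n .$$

For $t=0$ we have $J=1$. For $t>0$, substitute $s=e^{tz-t^2/2}$ and use $\Phi(-z)\le\frac12e^{-z^2/2}$ for $z\ge0$:
$$J\le1+\frac t{\sqrt2}\int_0^\infty e^{-z^2/4+tz-t^2/2}\,dz\le1+\sqrt{2\pi}\,te^{t^2/2}.\qquad\square$$

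## Appendix C. Proof of Lemma 3.9

We first show that a rarely active ReLU unit correlates weakly with random signs, even when it is chosen after seeing them.

**Lemma C.1.** *Let $a_1,\dots,a_n$ lie in a Euclidean unit ball. Let $\omega$ be uniform on $\{\pm1\}^n$, and let $v=v(\omega)$ take values in the same ball. Put $\pi_i=\mathbb P(\langle v,a_i\rangle>0)$ and $\rho=\frac1n\sum_i\pi_i$. For every $\beta\in(0,1]$, with $\ell=\ln(e/\beta)$,*
$$\mathbb E\sum_i\omega_i\langle v,a_i\rangle_+\le C\ell^{3/2}\sqrt{n(\rho+\beta)}.$$

*Proof.* Work in an orthonormal eigenbasis of $\Sigma=\sum_i(\pi_i+\beta)a_ia_i^\top$, with eigenvalues $\kappa_j$. Put $\theta_j=(\kappa_j\mathbb Ev_j^2)^{1/2}$. By Cauchy–Schwarz,
$$\Theta:=\sum_j\theta_j\le\sqrt{\operatorname{tr}\Sigma}\le\sqrt{n(\rho+\beta)}.$$
Coordinates with $\theta_j=0$ do not affect any $\langle v,a_i\rangle$, so we discard them. Write $f(v)=(\langle v,a_i\rangle_+)_{i\le n}$.

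**Noisy copies.** For $s\in\{2^l:l\in\mathbb Z\}$, let $H_s=\{j:\theta_j>\beta s\}$. Observe $O_s=(v_j+\xi_j)_{j\in H_s}$, where the $\xi_j$ are independent centered Gaussians, independent of $\omega$, with
$$\kappa_j\operatorname{Var}\xi_j=s\min(s,\theta_j).$$
Draw $v^s$ afresh from the conditional law of $v$ given $O_s$. Use independent randomness at different scales. Then $(v^s,O_s)$ has the same law as $(v,O_s)$. Data processing and the capacity bound for Gaussian channels give
$$I(\omega;v^s)\le\mathcal I_s:=\frac12\sum_{j\in H_s}\ln\Big(1+\frac{\theta_j^2}{s\min(s,\theta_j)}\Big).$$

**Distortion.** Let $\mathcal D_s=\mathbb E\|f(v)-f(v^s)\|^2$. Let $E_i$ be the event that $\langle v,a_i\rangle>0$ or $\langle v^s,a_i\rangle>0$. Then $\mathbb P(E_i)\le2\pi_i$, and
$$|f_i(v)-f_i(v^s)|\le\mathbf 1_{E_i}|\langle v-v^s,a_i\rangle|.$$
Write $v-v^s=\xi'-\xi+\zeta$. Here $\xi'=O_s-(v^s_j)_{j\in H_s}$ has the same law as $\xi$, and $\zeta$ is the part of $v-v^s$ outside $H_s$.

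For a standard normal $G$, however it depends on $E_i$,
$$\mathbb E[\mathbf 1_{E_i}G^2]\le2\ell\,\mathbb P(E_i)+\mathbb E(G^2-2\ell)_+\le4\ell\pi_i+2e^{-\ell}\le4\ell(\pi_i+\beta).$$
Apply this to the Gaussian variables $\langle\xi,a_i\rangle$ and $\langle\xi',a_i\rangle$. For $\zeta$, use $\sum_ia_ia_i^\top\preceq\Sigma/\beta$ and $\mathbb E\zeta_j^2\le4\mathbb Ev_j^2$. This gives
$$\mathcal D_s\le24\ell\sum_{j\in H_s}s\min(s,\theta_j)+\frac{12}\beta\sum_{j\notin H_s}\theta_j^2 .$$

**Summing over scales.** We claim that
$$\sum_ss\,\mathcal I_s\le C\ell\,\Theta,\qquad\sum_s\mathcal D_s/s\le C\ell^2\,\Theta.\tag{7}$$
Consider the contribution of coordinate $j$.

- The scales $s<\theta_j$ contribute at most $C\theta_j$ in total to the first sum, and $C\ell\theta_j$ to the second.
- There are at most $C\ell$ scales with $\theta_j\le s<\theta_j/\beta$. Each contributes at most $\theta_j/2$ to the first sum and $24\ell\theta_j$ to the second.
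- The scales $s\ge\theta_j/\beta$ contribute nothing to the first sum, and at most $24\theta_j$ in total to the second.

This proves (7).

**Chaining.** For a finitely valued random vector $X$, the Donsker–Varadhan inequality and $\cosh z\le e^{z^2/2}$ give $\mathbb E[b\langle\omega,X\rangle-b^2\|X\|^2/2]\le I(\omega;X)$ for all $b>0$. Hence
$$\mathbb E\langle\omega,X\rangle\le\sqrt{2I(\omega;X)\,\mathbb E\|X\|^2}.$$
The copies are conditionally independent given $\omega$, so $I(\omega;v^s,v^{2s})\le\mathcal I_s+\mathcal I_{2s}$. For large $s$, the set $H_s$ is empty and $v^s$ is independent of $\omega$. As $s\to0$, we have $\mathcal D_s\to0$ by (7). Telescoping, Cauchy–Schwarz and (7) now give
$$\mathbb E\langle\omega,f(v)\rangle=\sum_s\mathbb E\langle\omega,f(v^s)-f(v^{2s})\rangle\le2\sum_s\sqrt{(\mathcal I_s+\mathcal I_{2s})(\mathcal D_s+\mathcal D_{2s})}\le C\ell^{3/2}\Theta.\qquad\square$$

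*Proof of Lemma 3.9.* Assume $F=1$. It suffices to bound
$$X=\max_{\|u\|=1}\big[W_t(u;\hat\mu)-W_t(u;\mu)\big].$$

**One trimming level.** For $\beta\in(0,1]$, the identity of Rockafellar and Uryasev (2002) states that
$$T_\beta(u;\mu):=\int_{1-\beta}^1Q_u=\min_s\big\{\beta s+\mathbb E(\langle u,Y\rangle-s)_+\big\}.$$
The minimum is attained at a quantile $s_u\in[-1,1]$ with $S_u(s_u)\le\beta$.

Let $u$ be chosen from a finite set of unit vectors as a measurable function of the sample. For $\tau\ge0$, define
$$f_\tau(y)=(\langle u,y\rangle-s_u-\tau)_+,\qquad\varphi(\tau)=\mathbb E\int f_\tau\,d(\hat\mu-\mu),\qquad\rho(\tau)=\mathbb E\,\hat\mu\{f_\tau>0\}.$$
Use $s_u+\tau$ in the empirical minimum. Since $f_\tau\le f_0$,
$$\mathbb E[T_\beta(u;\hat\mu)-T_\beta(u;\mu)]\le\beta\tau+\varphi(\tau).\tag{8}$$
The function $\varphi$ is Lipschitz, and for almost every $\tau$,
$$-\varphi'(\tau)=\rho(\tau)-\mathbb E\,\mu\{f_\tau>0\}\ge\rho(\tau)-\beta.\tag{9}$$

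Generate the sample by drawing $2n$ independent points $Y_i^\pm$ from $\mu$ and independent signs $\omega_i$, and setting $Y_i=Y_i^{\omega_i}$. The unused points are independent of the sample, so
$$\varphi(\tau)=\frac1n\,\mathbb E\sum_i\omega_i\big(f_\tau(Y_i^+)-f_\tau(Y_i^-)\big).$$
On the unit ball, $f_\tau(y)=2\langle v,a(y)\rangle_+$, where $a(y)=(y,1)/\sqrt2$ and $v=(u,-\min(s_u+\tau,1))/\sqrt2$. Condition on the $2n$ points and apply Lemma C.1 to each half, with signs $\omega$ and $-\omega$. The two activation fractions have expected sum at most $\rho(\tau)+\beta$. By Jensen's inequality,
$$\varphi(\tau)\le\Lambda\sqrt{\rho(\tau)+\beta},\qquad\Lambda=\frac{C\ln^{3/2}(e/\beta)}{\sqrt n}.\tag{10}$$

Suppose that $\varphi>2\Lambda\sqrt\beta$ throughout $[0,\Lambda/\sqrt\beta]$. Then (9) and (10) give, almost everywhere on this interval,
$$-\varphi'\ge\varphi^2/\Lambda^2-2\beta\ge\varphi^2/(2\Lambda^2).$$
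Integrating $(1/\varphi)'\ge1/(2\Lambda^2)$ yields $\varphi(\Lambda/\sqrt\beta)\le2\Lambda\sqrt\beta$, a contradiction. So some $\tau$ in this interval has $\varphi(\tau)\le2\Lambda\sqrt\beta$. By (8),
$$\mathbb E[T_\beta(u;\hat\mu)-T_\beta(u;\mu)]\le C\sqrt{\beta/n}\,\ln^{3/2}(e/\beta).\tag{11}$$

**All levels.** By (2) and the layer-cake formula, $W_t=\int_0^\infty T_{\beta_t(s)}\,ds$, where $\beta_t(s)=\mathbb P(L_t>s)$. Apply (11) to the maximizer of $W_t(u;\hat\mu)-W_t(u;\mu)$ over a finite set, and let these sets increase to a dense subset of the sphere. This gives
$$\mathbb EX\le\frac C{\sqrt n}\int_0^\infty\sqrt{\beta_t(s)}\,\ln^{3/2}\frac e{\beta_t(s)}\,ds .$$
For $t=0$ the integral equals $1$. For $t>0$, substitute $s=e^{tz-t^2/2}$. The range $z\le0$ contributes at most $C$. For $z\ge0$ we have $\ln(e/\Phi(-z))\le C(1+z)^2$. Therefore
$$\mathbb EX\le\frac C{\sqrt n}\Big(1+te^{t^2/2}\int_0^\infty(1+z)^3e^{-(z-2t)^2/4}\,dz\Big)\le\frac{C(1+t)^4e^{t^2/2}}{\sqrt n}.$$

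**Concentration.** We use Boucheron et al. (2013, Theorem 6.7). Let $X$ be a function of independent variables, and let $X^{(i)}$ be its infimum over the $i$-th variable. If $\sum_i(X-X^{(i)})^2\le V$ almost surely, then $\mathbb P(X>\mathbb EX+z)\le e^{-z^2/(2V)}$.

The weights in (5) are nonincreasing. So $X$ is the maximum of $\sum_iw'_i\langle u,Y_i\rangle-W_t(u;\mu)$ over unit $u$ and rearrangements $w'$ of $w$. Keeping a maximizer fixed shows that $X-X^{(i)}\le2w'_i$. By Cauchy–Schwarz,
$$\sum_iw_i^2\le\frac1n\int_0^1(\Psi_t')^2=\frac{e^{t^2}}n .$$
Thus $V=4e^{t^2}/n$ is admissible. With probability at least $1-\alpha$,
$$X\le\mathbb EX+e^{t^2/2}\sqrt{8\ln(1/\alpha)/n}\le C(1+t)^4e^{t^2/2}\eta_n .\qquad\square$$
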